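\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\wu}{\mathsf{u}}
\newcommand{\wv}{\mathsf{v}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the undecidability of the extension problem for $p$-cyclically monotone operators}
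\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which finite operators are contained in an operator that is both maximal monotone and $p$-cyclically monotone. For $p=1$ the answer is classical. We prove that for every $p\geq2$ the question is algorithmically undecidable. This holds in a fixed dimension, independent of $p$, and even when all the points of the operator but one are fixed. We also prove that no finite system of polynomial inequalities characterizes these operators.
\end{abstract}

\section{Introduction}
Let $X=\R^d$, with inner product $\inner{\cdot}{\cdot}$ and norm $|\cdot|$. We regard a \emph{multivalued operator} $T:X\tos X$ as a subset of $X\times X$, and write $\dom(T)$ for its projection on the first factor. An \emph{extension} of $T$ is an operator containing it. We call $T$ \emph{finite} if it has finitely many points and \emph{rational} if it lies in $\Q^d\times\Q^d$. The convex hull of a set $Y$ is $\co(Y)$, and the normal cone operator of a closed convex set $P$ is $N_P$.

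For an integer $p\geq1$, the operator $T$ is \emph{$p$-cyclically monotone} when
\[
\sum_{k=0}^p\inner{x_k-x_{k+1}}{x_k^*}\geq0\qquad\text{for all }(x_0,x_0^*),\ldots,(x_p,x_p^*)\in T,
\]
with $x_{p+1}=x_0$. Many authors call this $(p+1)$-cyclic monotonicity. The case $p=1$ is \emph{monotonicity}, and $T$ is \emph{cyclically monotone} if the condition holds for every $p$. In each class, \emph{maximal} refers to inclusion. The \emph{$p$-polar} $T^{\mu_p}$ consists of the pairs $(x_0,x_0^*)$ that satisfy the inequality whenever the other $p$ pairs lie in $T$. Finally, we say that $T$ is \emph{$p$-completable} if it has an extension which is both maximal monotone and $p$-cyclically monotone, and we denote the union of all such extensions by $\mathcal{E}_p(T)$.

Every monotone operator is $1$-completable. By Rockafellar's theorem~\cite{Roc66}, every cyclically monotone operator lies in a subdifferential, so it is $p$-completable for all $p$. The intermediate orders behave differently. Bartz, Bauschke, Borwein, Reich and Wang~\cite{BBBRW} found a maximal $2$-cyclically monotone operator that fails to be maximal monotone, and Bauschke and Wang~\cite{BW08} gave an explicit one, whose domain is the boundary of a square. Bueno and Cotrina~\cite{BC21} then designed an algorithm that enlarges a finite set of starting points, and used it to produce several maximal $p$-cyclically monotone operators with holes in their domains. Such holes are incompatible with maximal monotonicity, which makes the closure of the domain convex~\cite[Theorem~12.41]{RW}. One may therefore ask whether a hole is forced by the starting points, or only comes from the choices made while extending them. Is there a test, applied to the starting points, that tells the two cases apart?

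The known results concern the addition of one point. Voisei~\cite{Voi}, Bauschke and Wang~\cite{BW07} and Bo\c{t} and Csetnek~\cite{BoCs} gave conditions, of Debrunner--Flor type, under which a suitable point can be added. For a $p$-cyclically monotone $T$, the polar $T^{\mu_p}$ is the union of the maximal $p$-cyclically monotone extensions of $T$~\cite[Proposition~2.5]{BC19}. When $T$ is finite, this polar is described by finitely many quadratic inequalities, which are computed in~\cite{BC21}. Finite descriptions of extendable data are also known, under the name of interpolation conditions, for smooth convex functions~\cite{THG} and for several classes of monotone operators~\cite{RTBG}. The latter paper shows that the obvious conditions can be insufficient for an intersection of two classes.

Our aim is to show that no such test exists. There is a dimension $d$ such that, for every $p\geq2$, some finite rational operator $\F$ on $\R^d$ has the following property: no algorithm decides, given a rational point $(z,z^*)\in\F^{\mu_p}$, whether $\F\cup\{(z,z^*)\}$ is $p$-completable. The problem has exactly the complexity of the complement of the halting problem. Moreover, $\mathcal{E}_p(\F)$ is not semialgebraic. A result in the same spirit, on embeddings of finite metric spaces in CAT(0) spaces, was recently obtained by Lebedeva and Petrunin~\cite{LP} from the word problem for groups. We start from Post's correspondence problem. Its encoding by matrices is standard, see Paterson~\cite{Pat} and Paz~\cite{Paz}. Our work consists in making the cyclic inequalities of a single operator multiply these matrices.

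Section~2 develops tools for building $p$-cyclically monotone maps whose cyclic inequalities are equalities on prescribed cycles only. In Section~3 we arrange these cycles along a directed graph. In Section~4 we define $\F$ and relate its extensions to the walks in the graph. The main results are stated and proved in Section~5.

\section{Technical Results}
From now on $p\geq2$ and $n=p+1$. A \emph{cycle} in a Euclidean space $E$ is a tuple $\gamma=(x_0,\ldots,x_p)\in E^n$, with indices modulo $n$. The $x_k$ are its \emph{nodes}, and $x_{k+1}-x_k$ is its \emph{step} at $x_k$. The set of constant cycles is $\Delta$. For a map $A$ with values in $E$ we put
\[
S_A(\gamma)=\sum_k\inner{x_k-x_{k+1}}{A(x_k)},\qquad D(\gamma)=\sum_k|x_k-x_{k+1}|^2=2S_{\Id}(\gamma).
\]
Thus $A$ is $p$-cyclically monotone if, and only if, $S_A\geq0$. Note that $S_A$ is linear in $A$ and vanishes for constant $A$, and that $D$ is comparable to $\dist(\cdot,\Delta)^2$. Since $\diam\gamma\leq\sqrt{nD(\gamma)}$,
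\begin{equation}\label{eq:lip}
|S_A(\gamma)|\leq\sqrt{nD(\gamma)}\,\max_k|A(x_k)|,\qquad |S_A(\gamma)|\leq n\Lip(A)D(\gamma).
\end{equation}
If $A$ is smooth, with Jacobian $A'$, the gradient of $S_A$ with respect to $x_k$ is
\begin{equation}\label{eq:grad}
\nabla_kS_A(\gamma)=A(x_k)-A(x_{k-1})-A'(x_k)^{\top}(x_{k+1}-x_k).
\end{equation}

The letters $c,C$ denote positive constants. They may depend on the objects already fixed, but not on the variables or on parameters still to be chosen. A \emph{bump} is a smooth function with values in $[0,1]$, equal to $1$ near the origin, and with support as small as needed. We also write
\[
m(v)=\min\{|v|,|v|^2\},\qquad g(v)=\sqrt{1+|v|^2}-1.
\]
The function $g$ has bounded first and second derivatives and positive definite Hessian, and $g\geq m/3$.

A \emph{pattern} is a finite set $\Gamma$ of cycles, each with $n$ distinct nodes, which is closed under rotation of the indices. When describing a pattern we list one cycle from each rotation class. A smooth Lipschitz map $A:E\to E$ is \emph{sharp on $\Gamma$} if
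\[
S_A=0\ \text{ on }\Gamma\qquad\text{and}\qquad S_A\geq c\dist(\cdot,\Gamma\cup\Delta)^2\ \text{ on }E^n.
\]
The inequality means that $S_A\geq c\dist(\cdot,\Gamma)^2$ on some neighbourhood of $\Gamma$ and $S_A\geq cD$ outside it. The latter bound then holds outside any neighbourhood of $\Gamma$, with a constant depending on the neighbourhood. Testing on cycles $(x,x+v,\ldots,x+v)$ shows that $\inner{v}{A'(x)v}\geq c|v|^2$. If $Q$ is linear and invertible, then $Q^{\top}AQ$ is sharp on $Q^{-1}\Gamma$.

\begin{lemma}\label{lem:stable}
Let $A$ be sharp on $\Gamma$. There is $\eps>0$ with the following property. Let $V$ be a smooth map whose first and second derivatives are bounded by $\eps$, and replace each $\gamma\in\Gamma$ by a cycle $\tilde\gamma$ with $|\tilde\gamma-\gamma|<\eps$. If $S_{A+V}$ and its gradient vanish at every $\tilde\gamma$, then $A+V$ is sharp on the pattern formed by the $\tilde\gamma$.
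\end{lemma}
\begin{proof}
The Hessian of $S_A$ is uniformly positive definite on small balls around the cycles of $\Gamma$. For small $\eps$ the same is true of $S_{A+V}$, which therefore grows quadratically from each $\tilde\gamma$. Outside these balls $S_{A+V}\geq(c-n\eps)D$, by~\eqref{eq:lip}.
\end{proof}

The next lemma provides our building block. Inequality~\eqref{eq:oneside} is what will allow us to attach one cycle to another. Let $\ee=(1,0)\in\R^2$.

\begin{lemma}\label{lem:planar}
There is a map $B:\R^2\to\R^2$, sharp on a single cycle $(b_0,\ldots,b_p)$, such that $b_0=0$, $b_1=\ee$, $B(0)=0$ and
\begin{equation}\label{eq:oneside}
\inner{\ee}{B(v)}\geq\inner{\ee}{v}+c\,m(v)\qquad\text{for all }v\in\R^2.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: a piecewise linear map.} Identify $\R^2$ with $\mathbb{C}$. Let $\omega=e^{2\pi i/n}$ and let $R$ be Asplund's rotation $x\mapsto e^{i\pi/n}x$~\cite{Asp}. Writing $x_k=\sum_{j=0}^p\xi_j\omega^{jk}$, we have
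\[
S_R(\gamma)=2n\sum_{j=0}^p\sin\frac{\pi j}{n}\,\sin\frac{\pi(j-1)}{n}\,|\xi_j|^2.
\]
So $S_R$ is comparable to $\dist(\cdot,\Pi)^2$, where $\Pi$ is the space of regular polygons $x_k=\xi_0+\xi_1\omega^k$.

Let $a=i(1-\omega)$, $\ell(x)=\operatorname{Re}x$ and $\ell_\pm=\max\{\pm\ell,0\}$. On $\Pi$ we have $\inner{x_k-x_{k+1}}{a}=|a|^2\operatorname{Im}(\xi_1\omega^k)$. As $\sum\omega^k=\sum\omega^{2k}=0$, the translation invariant quadratic form $S_{a\ell}$ vanishes on $\Pi$. Hence $|S_{a\ell}|\leq C\dist(\cdot,\Pi)\sqrt D$. On the other hand, let $\gamma^0\in\Pi$ be given by $\xi_0=-\cos(\pi/n)$ and $\xi_1=e^{-i\pi/(2n)}$. Its only node in $\{\ell>0\}$ is $x_0^0$, so $S_{a\ell_+}(\gamma^0)<0$.

Put $\mu=\eps^{3/2}$ and $L=R+\mu\Id$. For $0\leq s\leq\eps$ we get $S_{L+sa\ell}\geq(\mu/2-C\eps^2)D$. Fix $\eps<1$ so small that
\begin{equation}\label{eq:twopiece}
S_{L+sa\ell}\geq\frac{\mu}{4}D\quad(0\leq s\leq\eps),\qquad S_{L+\eps a\ell_+}(\gamma^0)<0,
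\end{equation}
and that every nonconstant cycle with $S_R\leq7n\eps D$ is a strictly convex polygon, traversed counterclockwise.

\emph{Step 2: localization.} Given $\eps_1\in(0,1)$, take a smooth $\chi$ with values in $[0,1]$ and compact support in $\{\ell>0\}$, such that $\chi(x_0^0)=1$ and $\ell\,|\nabla\chi|\leq\eps_1$. A slowly decreasing function of the hyperbolic distance to $x_0^0$ in this half-plane will do. Let $\psi=\chi\ell\geq0$. For a cycle $\gamma$, let $t$ be the value of $\chi$ at a node where $\ell$ is largest. Integrating $\nabla\chi$ along segments gives $|\psi(x_k)-t\ell_+(x_k)|\leq\eps_1\diam\gamma$ for all $k$. Therefore $|S_{a\psi}(\gamma)-tS_{a\ell_+}(\gamma)|\leq C\eps_1D(\gamma)$.

Call a node $x_k$ \emph{good} if $\ell(x_k)<0$ and $\inner{x_{k+1}-x_k}{a}>0$. If $\gamma$ has no good node, then
\[
S_{a\ell_+}(\gamma)-S_{a\ell}(\gamma)=\sum_k\inner{x_k-x_{k+1}}{a}\,\ell_-(x_k)\geq0.
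\]
Fixing $\eps_1$ small, \eqref{eq:twopiece} gives $S_{L+sa\psi}\geq\mu D/8$ on such cycles, for all $s\in[0,\eps]$. The same bound holds on cycles with no node in $\supp\psi$. It thus holds on all cycles of small diameter, since these either miss $\supp\psi$ or lie in $\{\ell>0\}$. It also holds on cycles of large diameter, because $|S_{a\psi}|\leq C\sqrt D$. So it holds outside a rotation invariant compact set $\mathcal{K}$ of nonconstant cycles.

Let $A_s=L+(s\psi+\eta g)a$, where $\eta\in(0,\eps]$ is small. We still have $S_{A_\eps}(\gamma^0)<0$, while $S_{A_s}\geq\mu D/16$ outside $\mathcal{K}$, on cycles without good nodes, and everywhere if $s=0$. By continuity there is $s\in(0,\eps)$ such that $A=A_s$ satisfies $\min_{\mathcal{K}}S_A=0$. The set $Z_0$ of nonconstant zeros of $S_A$ is nonempty and compact. Its cycles are counterclockwise strictly convex polygons, since $\Lip(A-R)\leq7\eps$, and each has a good node. If $x$ is a good node and $u$ is the step there, then $\psi$ vanishes near $x$, so
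\begin{equation}\label{eq:remainder}
\begin{aligned}
\inner{u}{A(x+v)-A(x)-A'(x)v}&\geq\eta\inner{u}{a}\big(g(x+v)-g(x)-\inner{\nabla g(x)}{v}\big)\\
&\geq c\,m(v).
\end{aligned}
\end{equation}
The constant is locally uniform in $(x,u)$.

\emph{Step 3: selecting one cycle.} Let $\mathcal{P}$ be the space of polynomial maps $\R^2\to\R^2$ of degree at most $2n$. To $\gamma\in Z_0$ associate the functional $V\mapsto S_V(\gamma)/D(\gamma)$ on $\mathcal{P}$. By interpolation, two cycles with the same functional have the same nodes, so they differ by a rotation of indices. Take $\gamma^1\in Z_0$ whose functional has the largest norm, for some Euclidean norm on $\mathcal{P}^*$. There is then $V\in\mathcal{P}$ such that $S_V/D$ attains its minimum over $Z_0$ only at the rotations of $\gamma^1$. Adding a multiple of $\Id$, we make this minimum zero. We then cut $V$ off outside a disc containing the nodes of all cycles in $\mathcal{K}$.

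For small $\tau>0$ let $\tau'=-2\min_{\mathcal{K}}(S_{A+\tau V}/D)$, so that $0\leq\tau'\leq C\tau$, and let $A^\tau=A+\tau V+\tau'\Id$. Then $S_{A^\tau}\geq cD$ outside $\mathcal{K}$ and $\min_{\mathcal{K}}S_{A^\tau}=0$. Every zero in $\mathcal{K}$ satisfies $S_A\leq C\tau$ and $S_V\leq0$. Hence these zeros approach the rotations of $\gamma^1$ as $\tau\to0$. Choose one of them, $\gamma^\tau$, near $\gamma^1$. With a bump $\beta$ independent of $\tau$, put
\[
\Psi(x)=\sum_k\beta(x-x_k^1)\,|x-x_k^\tau|^2\,(x_k^1-x_{k+1}^1).
\]
On a fixed open ball around $\gamma^1$ we have $S_\Psi(\gamma)\geq c|\gamma-\gamma^\tau|^2$, and $S_\Psi(\gamma^\tau)=0$. Outside this ball and its rotations, $S_{A^\tau}\geq c_\tau D$ with $c_\tau>0$. So $B_0=A^\tau+\tau''\Psi$ is sharp on $\gamma^\tau$ if $\tau''>0$ is small enough, depending on $\tau$.

The difference $B_0-A$ is a linear map plus a compactly supported map of $C^2$ norm $O(\tau+\tau'')$. Its first order Taylor remainder is at most $C(\tau+\tau'')m(v)$. Thus, for small $\tau$ and $\tau''$, the left-hand side of~\eqref{eq:remainder} with $B_0$ in place of $A$ is at least $c\,m(v)$, at some node $x$ of $\gamma^\tau$ with step $u$. Let $Q$ be the matrix whose columns are $u$ and a nonzero vector orthogonal to $B_0'(x)^{\top}u$. It is invertible because $\inner{u}{B_0'(x)u}>0$. The required map is
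\[
B(v)=\frac{Q^{\top}\big(B_0(x+Qv)-B_0(x)\big)}{\inner{u}{B_0'(x)u}}.\qedhere
\]
\end{proof}

Let now $E=(\R^2)^N$. We write $x=(x^1,\ldots,x^N)$, and $\ee_j$ for the copy of $\ee$ in the $j$-th plane. Let $Z$ be the set of cycles in $E$ each of whose $N$ components is either constant or a rotation of $(b_0,\ldots,b_p)$. We call these components \emph{resting} and \emph{moving}, respectively. A node of a cycle in $Z$ is \emph{exposed} if some moving component is different from $b_0=0$ there.

\begin{lemma}\label{lem:prune}
Let $s_1,\ldots,s_N>0$ and $A_0(x)=(s_1B(x^1),\ldots,s_NB(x^N))$. Let $\Gamma\subset Z$ be a nonempty pattern whose set of nodes $\mathcal{N}$ lies in $\{b_0,\ldots,b_p\}^N$. Assume that every nonconstant cycle of $Z$ with all its exposed nodes in $\mathcal{N}$ belongs to $\Gamma$. Then there is a map $A$, sharp on $\Gamma$, such that $A=A_0$ and $A'=A_0'$ on $\mathcal{N}$, and
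\[
\inner{\ee_j}{A(x)}\geq s_j\inner{\ee_j}{x}+c\,m(x^j)\qquad\text{for all }x\text{ and }j.
\]
\end{lemma}
\begin{proof}
Take a smooth compactly supported $w:\R^2\to\R^2$, vanishing near $0$, with $w(b_k)=b_k-b_{k+1}$ for $1\leq k\leq p$. Take a smooth function $\varphi$ which equals $\dist(\cdot,\mathcal{N})^2$ near $\mathcal{N}$, is positive off $\mathcal{N}$, and is constant outside a compact set. Let
\[
V(x)=\varphi(x)\,(w(x^1),\ldots,w(x^N)),\qquad A=A_0+\eta V.
\]
Since $|w|\leq Cm$, all the assertions except sharpness hold for small $\eta>0$. Also $S_A=0$ on $\Gamma$.

Given $\gamma$, let $\bar\gamma$ be a nearest cycle of $Z$ and $r=|\gamma-\bar\gamma|$. Then $S_{A_0}(\gamma)\geq cr^2$. If $\bar\gamma$ is constant or $r\geq1$, then $D(\gamma)\leq Cr^2$, because $D$ is bounded on $Z$. In this case~\eqref{eq:lip} gives $S_A(\gamma)\geq cD(\gamma)$.

Otherwise, let $\delta=\min\{1,\dist(\bar\gamma,\Gamma)\}$, and let $t$ be the largest distance from an exposed node of $\bar\gamma$ to $\mathcal{N}$. If $t$ is small, round each resting component of $\bar\gamma$ to the nearest $b_k$. This moves $\bar\gamma$ by at most $Ct$ and places its exposed nodes in $\mathcal{N}$, so the result lies in $\Gamma$. Hence $\delta\leq Ct$, whether $t$ is small or not, and
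\[
S_V(\bar\gamma)\geq c\sum_{\bar x_k\text{ exposed}}\varphi(\bar x_k)\geq c\delta^2.
\]
At the nodes of the cycles between $\bar\gamma$ and $\gamma$, both $\sqrt\varphi$ and $|\nabla\varphi|$ are at most $C(\delta+r)$. Therefore
\[
S_A(\gamma)\geq cr^2+\eta\big(c\delta^2-Cr(\delta+r)\big).
\]
For small $\eta$ this is at least a positive multiple of $r^2+\delta^2$. Finally $\dist(\gamma,\Gamma\cup\Delta)\leq C(r+\delta)$, since $\dist(\cdot,\Delta)$ is bounded on $Z$.
\end{proof}

\begin{lemma}\label{lem:cluster}
Let $s_1,\ldots,s_N>0$ and let $\mathcal{J}$ be a nonempty family of nonempty subsets of $\{1,\ldots,N\}$. There is a map $\Phi$, sharp on a pattern $\{\gamma_J\}_{J\in\mathcal{J}}$, such that:
\begin{enumerate}
\item $\gamma_J$ has $x_0=0$ and $x_1=\sum_{j\in J}\ee_j$, and two of these cycles share only the node $0$;
\item $\Phi(0)=0$ and $\inner{\ee_j}{\Phi(x)}\geq s_j\inner{\ee_j}{x}+c\,m(x)$ for all $x$ and $j$.
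\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma_J^0$ be the cycle whose $k$-th node has components $b_k$ on $J$ and $0$ elsewhere. We check the assumption of Lemma~\ref{lem:prune} for these cycles. The nonzero components of any of their nodes coincide. Consider a nonconstant cycle of $Z$ with its exposed nodes among these. Two moving components out of phase would be nonzero and different at some index, as $n\geq3$. So the moving components are in phase. Looking at the nodes where they equal $b_1$ and $b_2$, we see that the resting components vanish and that the cycle is some $\gamma_J^0$. Let $\Phi_0$ be the map given by that lemma.

It remains to replace $m(x^j)$ by $m(x)$. Put $\Phi_\eta=\Phi_0+\eta g\sum_j\ee_j$, which has the same value and Jacobian as $\Phi_0$ at $0$. Fix $J$ and write $\gamma_J^0=(x_0,\ldots,x_p)$. By the implicit function theorem there is $\tilde x_p=x_p+O(\eta)$ with $\Phi_\eta(\tilde x_p)=\Phi_0(x_p)$. Let $\tilde x_k=x_k$ for $k<p$, and $\gamma_J=(\tilde x_0,\ldots,\tilde x_p)$. At $\gamma_J$, the function $S_{\Phi_\eta}$ and its gradient are $O(\eta)$, and $\nabla_0S_{\Phi_\eta}=0$ by~\eqref{eq:grad}. Add to $\Phi_\eta$ the correction
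\[
\sum_{k=1}^p\beta(x-x_k)\,l_k(x)\,(x_k-x_{k+1}),
\]
where $\beta$ is a bump and the $l_k$ are affine functions with $l_k(\tilde x_k)=0$ for $k\geq2$. Choose $l_1(\tilde x_1)$ to make the cyclic sum vanish at $\gamma_J$, and then $\nabla l_k$ to make its $k$-th partial gradient vanish, for $1\leq k\leq p$. All these coefficients are $O(\eta)$. The gradient with respect to $x_0$ is unchanged, because $p\geq2$.

Let $\Phi$ be the result of doing this for every $J$. It is sharp on $\{\gamma_J\}$ for small $\eta$, by Lemma~\ref{lem:stable}. The correction for $J$ has no $j$-th component if $j\notin J$. If $j\in J$, it is supported where $m(x^j)\geq c$, and is absorbed by the term $c\,m(x^j)$ of Lemma~\ref{lem:prune}. Hence $\inner{\ee_j}{\Phi(x)}\geq s_j\inner{\ee_j}{x}+\eta g(x)$.
\end{proof}

Our last tool inserts a small copy of one sharp map into another, by means of the usual logarithmic cutoff.

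\begin{lemma}\label{lem:insert}
Let $A$ be sharp on $\Gamma$, let $\Phi$ be sharp on $\widetilde\Gamma$ with $\Phi(0)=0$, and let $y\in E$. Assume that every step $u$ at $y$ of a cycle of $\Gamma$ satisfies
\[
\inner{u}{\Phi(v)-A'(y)v}\leq-c\,m(v)\qquad\text{for all }v\in E.
\]
Given a neighbourhood of $y$, for every small enough $\delta>0$ there is a map which is sharp on $\Gamma\cup(y+\delta\widetilde\Gamma)$ and equals $A$ outside that neighbourhood.
\end{lemma}
\begin{proof}
We may assume $y=0$ and $A(0)=0$. Let $\Phi_\delta(x)=\delta\Phi(x/\delta)$ and $V=\Phi_\delta-A$, so that $|V(x)|\leq C|x|$ uniformly in $\delta$. Fix $r_0>0$ such that the nonzero nodes of $\Gamma$ have norm greater than $2r_0$, and $S_A(\gamma)\geq c|\gamma-\bar\gamma|^2$ whenever $\bar\gamma\in\Gamma$ and $|\gamma-\bar\gamma|<r_0$. Let $U$ be the set of these cycles $\gamma$.

We choose small parameters $\eps$, $r_2<r_0$, $r_1<r_2$ and $\delta<r_1$, in this order. Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ for $|x|\leq r_1$ and to $0$ for $|x|\geq r_2$, with $|\nabla\chi(x)|\leq\eps/|x|$. Put $\widetilde A=A+\chi V$. There are three cases.
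\begin{itemize}
\item $\gamma\in U$, at distance $r<r_0$ from $\bar\gamma\in\Gamma$. The cyclic sum is unchanged unless, after a rotation, $\bar x_0=0$ and $|x_0|\leq r_2$. In that case $\delta\,m(x_0/\delta)\geq|x_0|^2/r_2$, and the assumption with $u=\bar x_1$ gives
\[
S_{\widetilde A}(\gamma)=S_A(\gamma)+\chi(x_0)\inner{x_0-x_1}{V(x_0)}\geq cr^2+\chi(x_0)\Big(\frac{c}{r_2}|x_0|^2-Cr|x_0|\Big).
\]
For small $r_2$ this is at least $cr^2/2$. Also $S_{\widetilde A}(\bar\gamma)=0$.
\item All nodes of $\gamma$ have norm at most $r_1$. Then $S_{\widetilde A}(\gamma)=S_{\Phi_\delta}(\gamma)$, and $\Phi_\delta$ is sharp on $\delta\widetilde\Gamma$. For small $\delta$ this case includes the cycles of $\delta\widetilde\Gamma$.
\item $\gamma\notin U$, and a node $x_*$ of largest norm has $|x_*|>r_1$. For small $\delta$ we have $\dist(\gamma/\delta,\widetilde\Gamma)\geq1$. So $S_A(\gamma)$ and $S_{\Phi_\delta}(\gamma)$ are both at least $cD(\gamma)$, with $c$ independent of the four parameters. With $t=\chi(x_*)$,
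\[
|\chi(x_k)-t|\,|V(x_k)|\leq C\eps|x_k|\log\frac{|x_*|}{|x_k|}\leq C\eps\diam\gamma.
\]
By~\eqref{eq:lip}, $S_{\widetilde A}\geq(1-t)S_A+tS_{\Phi_\delta}-C\eps D\geq(c-C\eps)D$ at $\gamma$.\qedhere
\end{itemize}
\end{proof}

\section{The network}
Given a list $(\wu_1,\wv_1),\ldots,(\wu_q,\wv_q)$ of pairs of words over a finite alphabet, call a pair of words $(\wu,\wv)$ \emph{solvable} if
\[
\wu\,\wu_{i_1}\cdots\wu_{i_l}=\wv\,\wv_{i_1}\cdots\wv_{i_l}
\]
for some $l\geq0$ and $i_1,\ldots,i_l$. There is a fixed list for which the halting problem is many-one reducible to the set of solvable pairs. This is the classical reduction to the modified Post correspondence problem~\cite[Section~8.5]{HU}, applied to a universal machine: only the initial pair depends on the input.

We fix such a list, and add to it the pair $(\$\$,\varnothing)$, where $\$$ is a new letter and $\varnothing$ is the empty word. This does not affect the solvability of pairs without $\$$. Counting occurrences of $\$$ shows that
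\begin{equation}\label{eq:parity}
(\varnothing,\$^j)\text{ is solvable if, and only if, }j\text{ is even.}
\end{equation}
From now on $q$ is the length of the enlarged list.

Let $\mathcal{G}$ be the graph made of $q$ quadrilaterals with one common vertex, the \emph{hub}, and one further edge from the hub to a new vertex, the \emph{sink}. It has $N=3q+2$ vertices, which we call \emph{corners}, and no triangles. Divide each edge into two \emph{arcs} by a \emph{midpoint}. Orient the eight arcs of each quadrilateral as a directed circuit, and the remaining two from the hub towards the sink. A \emph{junction} is a corner or a midpoint. A \emph{run} is a directed walk from the hub to the sink.

Let $\|\cdot\|$ be the maximum norm on $\R^3$, and from now on let $\ell(\eta)=\eta_1-\eta_2$ for $\eta\in\R^3$. If a matrix $P_\alpha$ is attached to each arc, we write $P_\pi=P_{\alpha_l}\cdots P_{\alpha_1}$ for a walk $\pi=(\alpha_1,\ldots,\alpha_l)$.

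\begin{lemma}\label{lem:post}
There are rational symmetric positive definite $3\times3$ matrices $P_\alpha$, equal to the identity on the arcs incident to the hub, and a computable map $\wu\mapsto a_\wu\in\Q\cap(0,1)$, such that the following hold for $\xi=(a_\wu,a_\wv,1)$.
\begin{enumerate}
\item If $(\wu,\wv)$ is solvable, then $\ell(P_\pi\xi)=0$ for some run $\pi$.
\item From $(\wu,\wv)$ one can compute a rational $r\in(0,1)$ such that, if $(\wu,\wv)$ is not solvable, then $\ell(P_\pi\xi')\neq0$ for every run $\pi$ and every $\xi'$ with $\|\xi'-\xi\|<r$.
\item The sequence $(a_{\$^j})_{j\geq0}$ is strictly monotone.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the letters $1,\ldots,b$. Let $\phi_j(a)=(a+2j)/(2b+2)$ for a letter $j$, and extend this to words by $\phi_\varnothing=\Id$ and $\phi_{\wu j}=\phi_j\circ\phi_\wu$. The interval $I=(0,1/(2b+2))$ and the intervals $\phi_j([0,1])$ are pairwise disjoint subsets of $[0,1]$. Cancelling a longest common suffix, we see that the open intervals $I_\wu=\phi_\wu(I)$ are pairwise disjoint. Let $a_\wu$ be the centre of $I_\wu$. Item~3 follows, since $\phi_\$$ is increasing.

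Let $T_i$ be the linear map with $T_i(a,a',1)=(\phi_{\wu_i}(a),\phi_{\wv_i}(a'),1)$. It has a rational eigenbasis, formed by $(1,0,0)$, $(0,1,0)$ and a fixed vector with third coordinate $1$. Its eigenvalues are positive and rational. So $T_i=Q\Theta Q^{-1}$ with $Q$ rational and $\Theta$ positive diagonal, and
\[
T_i=(QQ^{\top})(Q^{-\top}\Theta Q^{-1})
\]
is a product of two rational symmetric positive definite matrices. Attach them, in the appropriate order, to two consecutive arcs of the $i$-th circuit which avoid the hub. Attach the identity to all other arcs.

The matrices of the runs are now exactly the products $T_{i_l}\cdots T_{i_1}$ with $l\geq0$. Let $\wu',\wv'$ be the two concatenations in the definition of solvability. The corresponding product sends $\xi$ to $(a_{\wu'},a_{\wv'},1)$, which proves item~1. It also sends the open cone over $I_\wu\times I_\wv\times\{1\}$ to the open cone over $I_{\wu'}\times I_{\wv'}\times\{1\}$, which misses $\ker\ell$ if $\wu'\neq\wv'$. For item~2, choose $r$ so that the ball lies in the first cone.
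\end{proof}

For a junction $y$ other than the sink, let $\mathcal{J}_y$ be the family of all pairs $\{\alpha,\alpha'\}$ where $\alpha$ enters $y$ and $\alpha'$ leaves $y$. For the sink, let $\mathcal{J}_y=\{\{\alpha\}\}$, where $\alpha$ is its only arc.

We now represent each arc by a cycle with zero cyclic sum, and add one more such cycle for each $J\in\mathcal{J}_y$. The steps of these cycles at $y$ will be positively dependent. So, if a change of the value at $y$ increases the sum on an entering arc, it has to decrease the sum on every leaving arc. This is how a constraint will travel along the graph.

\begin{proposition}\label{pro:network}
Let $\lambda>0$ be rational. The junctions can be identified with distinct points of $E=\R^{2N}$ so that there is a map $A:E\to E$, sharp on a pattern $\Gamma$, with the following properties.
\begin{enumerate}
\item $\Gamma$ consists of a \emph{link} $\gamma_\alpha$ for each arc $\alpha$, and an \emph{anchor} $\gamma_{y,J}$ for each junction $y$ and each $J\in\mathcal{J}_y$. The nodes $x_0$ and $x_1$ of $\gamma_\alpha$ are, respectively, the midpoint and the corner joined by $\alpha$. The node $x_0$ of $\gamma_{y,J}$ is $y$. All other nodes are \emph{private}: they are not junctions and belong to one cycle only.
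\item The steps $u_{y,\alpha}$ of the links at a junction $y$ are linearly independent, and the step of $\gamma_{y,J}$ at $y$ is
\begin{equation}\label{eq:balance}
-\sum_{\alpha\in J}\rho_{y,\alpha}u_{y,\alpha},\qquad
\rho_{y,\alpha}=\begin{cases}\delta_y\lambda,&\text{if }\alpha\text{ enters }y,\\ \delta_y,&\text{if }\alpha\text{ leaves }y,\end{cases}
\end{equation}
where $\delta_y>0$ is rational.
\item There is a finite set $Y$, containing no node, such that the junctions are interior to $\co(Y)$. The nodes, the points of $Y$, and the values of $A$ at all of them are rational.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Links.} Number the corners $1,\ldots,N$. Identify the corner $i$ with the point having $b_0$ in component $i$ and $b_1$ elsewhere. Identify the midpoint of the edge $\{i,j\}$ with the point having $b_0$ in components $i,j$ and $b_1$ elsewhere. If $\alpha$ joins this midpoint and the corner $i$, put $j(\alpha)=j$. Let $\gamma_\alpha$ be the cycle whose $j$-th component is $(b_0,\ldots,b_p)$, whose $i$-th component rests at $b_0$, and whose other components rest at $b_1$.

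Let $\mathcal{N}$ be the set of nodes of the links. A point of $\mathcal{N}$ has a component equal to $b_0$ and at most two components different from $b_1$. If it has two, their indices form an edge of $\mathcal{G}$. Let $\gamma\in Z$ be nonconstant, with its exposed nodes in $\mathcal{N}$. If its moving components are in phase, the node where they equal $b_2$ shows that $\gamma$ is a link. Otherwise there are $k\geq2$ moving components, and every node is exposed. Each moving component differs from $b_1$ at $n-1$ nodes. If some resting component is $b_0$, we get $k(n-1)\leq n$, which is false. If none is, then each node has a moving component equal to $b_0$, so $k\geq n$. Together with $k(n-1)\leq2n$, this gives $k=n=3$, with three different phases. The moving indices then form a triangle of $\mathcal{G}$, a contradiction.

Lemma~\ref{lem:prune} therefore gives a map $A$ which is sharp on the links and has block diagonal Jacobian at each junction. The step $u_{y,\alpha}$ lies in the plane $j(\alpha)$, and these planes are different for different arcs at $y$.

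\emph{Anchors.} Fix $y$, and write $L=A'(y)$ and $u_\alpha=u_{y,\alpha}$. Let $\varrho_\alpha=\lambda$ if $\alpha$ enters $y$, and $\varrho_\alpha=1$ if it leaves $y$. Take $\Phi$ from Lemma~\ref{lem:cluster} for the family $\{j(J):J\in\mathcal{J}_y\}$, with $s_{j(\alpha)}=\varrho_\alpha^2\inner{u_\alpha}{Lu_\alpha}$ and all other $s_j$ equal to $1$. There is an invertible block diagonal matrix $Q$ such that, for each arc $\alpha$ at $y$ and $j=j(\alpha)$,
\[
\inner{\ee_j}{Qv}=-\frac{\varrho_\alpha}{s_j}\inner{u_\alpha}{Lv},\qquad Qu_\alpha=-\frac{\ee_j}{\varrho_\alpha}.
\]
Indeed, the first equation defines the first row of the $j$-th block, and for its second row we take a nonzero functional vanishing at $u_\alpha$. Then
\[
\inner{u_\alpha}{Q^{\top}\Phi(Qv)}=-\frac{1}{\varrho_\alpha}\inner{\ee_j}{\Phi(Qv)}\leq\inner{u_\alpha}{Lv}-c\,m(v).
\]
The cycles on which $Q^{\top}\Phi Q$ is sharp have steps $-\sum_{\alpha\in J}\varrho_\alpha u_\alpha$ at $0$. Lemma~\ref{lem:insert}, with a small rational $\delta=\delta_y$, adds the anchors at $y$. It changes $A$ only near $y$, so we can treat the junctions one after another. This gives items~1 and~2.

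\emph{Rationality.} Choose a finite rational set $Y$ as in item~3, and rational approximations of the values of $A$ on it. We prescribe new nodes, new values $x^*$ and new Jacobians $L_x$, in the following order.
\begin{itemize}
\item Approximate by rational points all the nodes except the node $x_1$ of each anchor. Define the latter by~\eqref{eq:balance}.
\item Approximate by rational vectors the values at the nodes of the links. Correct the value at the private node $x_2$ of each link by a multiple of its step, so that the cyclic sum is zero.
\item At each junction $y$, choose a rational $L_y$ making~\eqref{eq:grad} vanish at $y$ for all links through $y$. This is possible because their steps are independent.
\item For each anchor at $y$, set $x_p^*=y^*-L_y^{\top}(x_1-y)$, so that~\eqref{eq:grad} vanishes at $y$. Approximate the other private values by rational vectors, and correct $x_1^*$ so that the cyclic sum is zero.
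\item At each private node, choose the Jacobian so that~\eqref{eq:grad} vanishes.
\end{itemize}
The original data solve all these equations, so the new data can be taken arbitrarily close to them. They are realized by adding to $A$ a sum of translated bumps times small affine maps. Lemma~\ref{lem:stable} shows that the resulting map is sharp on the new pattern.
\end{proof}

\section{The reduction}
Let $\Lambda\geq1$ be an integer bounding the operator norms $\|P_\alpha\|$ and $\|P_\alpha^{-1}\|$, and put
\[
\theta=\frac{1}{48\Lambda^5},\qquad\lambda=\frac{\theta^2}{2\Lambda^2},\qquad L_\alpha=\theta P_\alpha.
\]
We fix the objects of Proposition~\ref{pro:network} for this $\lambda$, and work in
\[
X=E\times\R^3\times\R^3=\R^d,\qquad d=6q+10.
\]
Points of $X$ are written $z=(x,w)$ with $w=(h,t)$. The variable $h$ will carry the vector being multiplied by the matrices $L_\alpha$, and $t$ is auxiliary.

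\subsection{The data at the nodes}
Let $G_\alpha=L_\alpha$ if $\alpha$ leaves a corner, and $G_\alpha=L_\alpha^{-1}$ if it enters a corner. For a junction $y$ and $J\in\mathcal{J}_y$, put $\rho=1+\sum_{\alpha\in J}\rho_{y,\alpha}$ and
\[
W_y=\begin{cases}
\frac{1}{2\rho}\sum_{\alpha\in J}\rho_{y,\alpha}G_\alpha,&\text{if $y$ is a corner other than the sink,}\\[3pt]
\frac{1}{2\rho}\sum_{\alpha\in J}\rho_{y,\alpha}G_\alpha+\frac1\rho\,\ell^{\top}\ell,&\text{if $y$ is the sink,}\\[3pt]
2\rho\big(\sum_{\alpha\in J}\rho_{y,\alpha}G_\alpha^{-1}\big)^{-1},&\text{if $y$ is a midpoint.}
\end{cases}
\]
These matrices are rational, symmetric and positive definite. They do not depend on $J$, because only the hub has more than one $J$, and there $P_\alpha=\Id$. The \emph{state} of $h$ at $y$ is $\eta=h$ if $y$ is a corner, and $\eta=W_yh$ if $y$ is a midpoint. For each arc $\alpha$ at $y$, define
\[
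q_{y,\alpha}(h)=\begin{cases}
\frac12\inner{\eta}{G_\alpha\eta}-\inner{h}{W_yh},&\text{if $y$ is a corner,}\\[2pt]
\frac12\inner{\eta}{G_\alpha^{-1}\eta}-\inner{h}{W_yh},&\text{if $y$ is a midpoint.}
\end{cases}
\]
The matrices $W_y$ were chosen so that, for every $J\in\mathcal{J}_y$,
\begin{equation}\label{eq:anchorform}
\inner{h}{W_yh}-\sum_{\alpha\in J}\rho_{y,\alpha}q_{y,\alpha}(h)=\begin{cases}\ell(\eta)^2,&\text{if $y$ is the sink,}\\0,&\text{otherwise.}\end{cases}
\end{equation}
If $\alpha$ joins the midpoint $y$ and the corner $y'$, in either direction, then
\begin{equation}\label{eq:linkform}
\inner{h-h'}{W_yh}+\inner{h'}{W_{y'}h'}+q_{y,\alpha}(h)+q_{y',\alpha}(h')=\tfrac12\big|G_\alpha^{-1/2}(W_yh-G_\alpha h')\big|^2.
\end{equation}
Let $\eta^-$ and $\eta^+$ be the states at the start and at the end of $\alpha$. By the definition of $G_\alpha$, the right-hand side of~\eqref{eq:linkform} vanishes if $\eta^+=L_\alpha\eta^-$, and it is at least $\kappa\|\eta^+-L_\alpha\eta^-\|^2$ for a constant $\kappa>0$. Fix a rational $\eps\in(0,\kappa/2]$ with $\eps\lambda\delta_y\leq1$ at the sink. Fix also an integer $K\geq1$ with $K^2-1\geq3|W_y|$ for all $y$, where $|W_y|$ is the Euclidean operator norm.

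A family $f=(f_y)$ of functions $\R^3\to[0,\infty)$, indexed by the junctions, is a \emph{signal} if each $f_y$ is $1$-Lipschitz for $\|\cdot\|$ and vanishes at $0$, and the function at the sink vanishes on $\ker\ell$. A signal is \emph{admissible} if, for each arc $\alpha$ from $y$ to $y'$,
\begin{equation}\label{eq:admissible}
f_{y'}(L_\alpha\eta)\geq\frac{\theta}{\Lambda}f_y(\eta)\qquad\text{for all }\eta\in\R^3.
\end{equation}
Given a signal, put
\begin{equation}\label{eq:a}
a_{y,\alpha}(h)=q_{y,\alpha}(h)+\begin{cases}
\eps f_y(\eta)^2-2\|\eta\|^3,&\text{if }\alpha\text{ enters }y,\\
-\lambda\big(\eps f_y(\eta)^2-\|\eta\|^3\big),&\text{if }\alpha\text{ leaves }y.
\end{cases}
\end{equation}

To each node $\nu$ of $\Gamma$ we now attach a map $V_\nu:\R^6\to E$ and a symmetric positive definite $6\times6$ matrix $\W_\nu$. To each private node we also attach a finite set $\Sigma_\nu\subset X$. The sets depend on a rational $\tau\in(0,1]$, to be chosen below. Let $O$ consist of the six vectors of $\R^3$ having one coordinate equal to $\pm\tau$ and the others zero.
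\begin{itemize}
\item At a junction $y$, take rational vectors $u^\sharp_{y,\alpha}$ such that $\inner{u_{y,\alpha}}{u^\sharp_{y,\alpha'}}$ is $1$ if $\alpha=\alpha'$ and $0$ otherwise. Let
\[
V_y(h,t)=-\sum_\alpha a_{y,\alpha}(h)\,u^\sharp_{y,\alpha},\qquad\W_y(h,t)=(W_yh,t).
\]
\item At a private node $\nu$ of a link, let $V_\nu=0$, $\W_\nu=\Id$ and $\Sigma_\nu=\{(\nu,0,0)\}$.
\item For an anchor $(y,x_1,\ldots,x_p)$, let $\Sigma_{x_k}=\{(x_k,w_k(\zeta)):\zeta\in O\}$, where $w_1(\zeta)=(\zeta,0)$ and $w_k(\zeta)=(-\zeta,K\zeta)$ for $k\geq2$. In $3\times3$ blocks, let
\[
\W_{x_1}=\begin{pmatrix}\Id&K\Id\\K\Id&(K^2+1)\Id\end{pmatrix},\qquad
\W_{x_p}=\begin{pmatrix}W_y+K^2\Id&K\Id\\K\Id&\Id\end{pmatrix},
\]
and $\W_{x_k}=\Id$ for $1<k<p$. Let $V_{x_k}=0$ for $k\geq2$, and
\[
V_{x_1}(h,t)=\big((K^2-2)|h|^2-\inner{h}{W_yh}\big)\frac{x_1-x_2}{|x_1-x_2|^2}.
\]
\end{itemize}
Each anchor thus has six versions, indexed by $\zeta$. The following lemma says that mixing them does not lower the cyclic sum.

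\begin{lemma}\label{lem:versions}
Let $(x_0,\ldots,x_p)$ be an anchor at $y=x_0$. Let $w_0=(h,t)$ with $|h|\leq\tau$, and $w_k=w_k(\zeta_k)$ with $\zeta_k\in O$ for $1\leq k\leq p$. Then
\[
\inner{x_1-x_2}{V_{x_1}(w_1)}+\sum_{k=0}^p\inner{w_k-w_{k+1}}{\W_{x_k}w_k}\geq\inner{h}{W_yh}+|t|^2,
\]
with equality if $\zeta_1=\cdots=\zeta_p$.
\end{lemma}
\begin{proof}
We have $\W_{x_1}w_1=(\zeta_1,K\zeta_1)$ and $\W_{x_p}w_p=(-W_y\zeta_p,0)$. Since $|\zeta_k|=\tau$, the difference between the two sides is
\begin{multline*}
\inner{W_yh}{\zeta_p-\zeta_1}+\inner{\zeta_p}{W_y\zeta_p}-\inner{\zeta_1}{W_y\zeta_1}\\
+\frac{K^2-1}{2}|\zeta_1-\zeta_2|^2+\frac{K^2+1}{2}\sum_{k=2}^{p-1}|\zeta_k-\zeta_{k+1}|^2.
\end{multline*}
This vanishes if all the $\zeta_k$ coincide. Otherwise the first line is at least $-3|W_y|\tau^2$ and the second is at least $(K^2-1)\tau^2$.
\end{proof}

\subsection{The extensions}
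Fix a bump $\beta$ on $E$ such that the functions $\beta_\nu=\beta(\cdot-\nu)$, for the nodes $\nu$, have disjoint supports which miss $Y$. Let $\nu^+$ be the successor of a private node $\nu$ in its cycle. Put $\W(x)=\Id+\sum_\nu\beta_\nu(x)(\W_\nu-\Id)$. On the closed convex set
\[
P=\{(x,h,t)\in X:|h|\leq\tau,\ |t|\leq K\tau\}
\]
define, for a signal $f$ and $\mu>0$, the continuous map
\[
M_f(z)=\Big(A(x)+\sum_\nu\beta_\nu(x)V_\nu(w)+\mu\sum_{\nu\text{ private}}\beta_\nu(x)\dist(z,\Sigma_\nu)(\nu-\nu^+),\ \ \W(x)w\Big).
\]

\begin{proposition}\label{pro:extension}
There are $\mu>0$ and a rational $\tau>0$ such that $M_f$ is $p$-cyclically monotone on $P$ for every admissible signal $f$.
\end{proposition}
\begin{proof}
The constants below do not depend on $f$, $\mu$ or $\tau$. We choose $\mu$ small, and then $\tau$ small in terms of $\mu$. On $P$ we have $|V_\nu(w)|\leq C|h|^2$ and $\Lip(V_\nu)\leq C\tau$.

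Fix a union $U$ of small balls around the cycles $\bar\gamma\in\Gamma$, such that for $\gamma=(x_k)$ in the ball around $\bar\gamma=(\bar x_k)$,
\[
\beta_{\bar x_k}(x_k)=1,\qquad\inner{x_k-x_{k+1}}{\bar x_k-\bar x_{k+1}}\geq c,\qquad S_A(\gamma)\geq c|\gamma-\bar\gamma|^2.
\]
Let $\sigma=(z_0,\ldots,z_p)$ be a cycle in $P$, with $z_k=(x_k,w_k)$, and let $\gamma=(x_0,\ldots,x_p)$.

\emph{Cycles with $\gamma\notin U$.} Here $S_A(\gamma)\geq cD(\gamma)$. The matrices $\W(x)$ are symmetric, uniformly positive definite and Lipschitz in $x$. Comparing them with $\W(x_0)$ gives
\[
\sum_k\inner{w_k-w_{k+1}}{\W(x_k)w_k}\geq c\sum_k|w_k-w_{k+1}|^2-C\tau D(\sigma).
\]
The remaining terms of $M_f$ have Lipschitz constant at most $C(\tau+\mu)$. By~\eqref{eq:lip}, $S_{M_f}(\sigma)\geq(c-C\tau-C\mu)D(\sigma)\geq0$.

\emph{Moving the private nodes.} Let now $\gamma$ lie in the ball around $\bar\gamma$. Write $S^0$ for the cyclic sum of $M_f$ with the term containing $\mu$ omitted. Then
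\begin{equation}\label{eq:penalty}
S_{M_f}(\sigma)\geq S^0(\sigma)+c\mu\sum_{\bar x_k\text{ private}}\dist(z_k,\Sigma_{\bar x_k}).
\end{equation}
Since $S^0(\sigma)\geq c|\gamma-\bar\gamma|^2-C\tau^2$, we only need to consider the convex set of cycles $\sigma$ in $P$ with $|\gamma-\bar\gamma|\leq C\tau$. On this set $S^0$ has Lipschitz constant $O(\tau)$, because $\nabla S_A(\bar\gamma)=0$. For each private $\bar x_k$, move $z_k$ to a nearest point of $\Sigma_{\bar x_k}$. The cycle stays in the set, and for small $\tau$ the change in $S^0$ is dominated by the last term of~\eqref{eq:penalty}.

It is thus enough to prove $S^0(\sigma)\geq0$ when $z_k\in\Sigma_{\bar x_k}$ for every private $\bar x_k$. In the terms $\inner{x_k-x_{k+1}}{V_{\bar x_k}(w_k)}$ we replace $\gamma$ by $\bar\gamma$. Only the terms at the junctions change, by at most $C|\gamma-\bar\gamma|\,|h_k|^2$ each. Together with $S_A(\gamma)\geq c|\gamma-\bar\gamma|^2$, these errors add up to at least $-C\sum|h_k|^4$, where the sum runs over the junctions of $\bar\gamma$.

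\emph{Anchors.} Let $\bar\gamma=\gamma_{y,J}$, let $h=h_0$, and let $\eta$ be its state. By~\eqref{eq:balance} and Lemma~\ref{lem:versions},
\[
S^0(\sigma)\geq\inner{h}{W_yh}-\sum_{\alpha\in J}\rho_{y,\alpha}a_{y,\alpha}(h)-C\|\eta\|^4.
\]
If $y$ is not the sink, the terms containing $f_y$ cancel. By~\eqref{eq:anchorform} and~\eqref{eq:a}, the right-hand side is $\delta_y\lambda\|\eta\|^3-C\|\eta\|^4$. At the sink it is
\[
\ell(\eta)^2-\delta_y\lambda\eps f_y(\eta)^2+2\delta_y\lambda\|\eta\|^3-C\|\eta\|^4,
\]
and there $f_y(\eta)\leq|\ell(\eta)|$. Both expressions are nonnegative for small $\tau$.

\emph{Links.} Let $\bar\gamma=\gamma_\alpha$, where $\alpha$ goes from $y$ to $y'$. Let $\eta^-,\eta^+$ be the states at $y,y'$, and $e=\|\eta^+-L_\alpha\eta^-\|$. The variables $t_0,t_1$ contribute $|t_0|^2-\inner{t_0}{t_1}+|t_1|^2\geq0$. By~\eqref{eq:linkform} and~\eqref{eq:a},
\begin{multline*}
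S^0(\sigma)\geq\kappa e^2+\eps\big(f_{y'}(\eta^+)^2-\lambda f_y(\eta^-)^2\big)\\
+\lambda\|\eta^-\|^3-2\|\eta^+\|^3-C\big(\|\eta^-\|^4+\|\eta^+\|^4\big).
\end{multline*}
By~\eqref{eq:admissible}, $f_{y'}(\eta^+)+e\geq(\theta/\Lambda)f_y(\eta^-)$, and so $f_{y'}(\eta^+)^2+e^2\geq\lambda f_y(\eta^-)^2$. By the choice of $\theta$,
\[
3\|\eta^+\|^3\leq12(\theta\Lambda)^3\|\eta^-\|^3+12e^3=\frac\lambda2\|\eta^-\|^3+12e^3.
\]
Therefore
\[
S^0(\sigma)\geq(\kappa-\eps-12e)e^2+\frac\lambda2\|\eta^-\|^3+\|\eta^+\|^3-C\big(\|\eta^-\|^4+\|\eta^+\|^4\big),
\]
which is nonnegative for small $\tau$.
\end{proof}

\subsection{The starting points}
Fix $\mu$ and $\tau$ as in Proposition~\ref{pro:extension}. Let $O'$ consist of the twelve vectors of $\R^6$ having one coordinate equal to $\pm\tau$ and the others zero. Define
\[
\F=\Big\{(z,M_f(z))\::\:z\in(Y\times O')\cup\bigcup_{\nu\text{ private}}\Sigma_\nu\Big\}.
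\]
This operator is finite and rational, and does not depend on the signal $f$. It is $p$-cyclically monotone, since $f=0$ is admissible.

Let $y_0$ be the hub. For $\xi\in[0,1]^2\times\{1\}$, $r\in(0,1)$ and $s>0$, define the point $\mathcal{Z}(\xi,r,s)=(z_0,z_0^*)$ by
\[
z_0=(y_0,s\xi,0),\qquad z_0^*=\Big(A(y_0)-\sum_\alpha a_\alpha u^\sharp_{y_0,\alpha},\ sW_{y_0}\xi,\ 0\Big).
\]
Here $a_\alpha$ is the expression~\eqref{eq:a} for $a_{y_0,\alpha}(s\xi)$, with $f_{y_0}(s\xi)$ replaced by $sr$. As $\|s\xi\|=s$, the map $\mathcal{Z}$ is polynomial with rational coefficients.

\begin{proposition}\label{pro:reduction}
There is a rational $s_0>0$ such that the following hold whenever $0<s<\min\{s_0,\eps r^2\}$ and $T_0=\F\cup\{\mathcal{Z}(\xi,r,s)\}$.
\begin{enumerate}
\item $T_0$ is $p$-cyclically monotone.
\item If $\ell(P_\pi\xi')\neq0$ for every run $\pi$ and every $\xi'$ with $\|\xi'-\xi\|<r$, then $T_0$ is $p$-completable.
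\item If $\ell(P_\pi\xi)=0$ for some run $\pi$, then no $p$-cyclically monotone extension of $T_0$ has a domain with convex closure.
\end{enumerate}
\end{proposition}
\begin{proof}
We take $s_0\leq\tau/2$, so that $z_0\in P$, and decrease it in the proof of item~3. Let $f^0(\eta)=\max\{sr-\|\eta-s\xi\|,0\}$. This function is $1$-Lipschitz and vanishes at $0$.

1. Take the signal equal to $f^0$ at the hub and to zero elsewhere. Then $T_0\subset M_f$. The proof of Proposition~\ref{pro:extension} uses admissibility only for cycles whose projection on $E$ is close to a link. There are no such cycles in $\dom(T_0)$, because $\beta_y$ vanishes on its projection for every midpoint $y$.

2. Define
\[
f_y(\eta)=\sup_\pi\,(\theta/\Lambda)^{|\pi|}f^0(L_\pi^{-1}\eta),
\]
where $\pi$ ranges over the directed walks from the hub to $y$, including the empty walk if $y=y_0$, and $|\pi|$ is the length. Each term is $1$-Lipschitz, since $\|L_\alpha^{-1}\|\leq\Lambda/\theta$, and vanishes at $0$. By the assumption, the function at the sink vanishes on $\ker\ell$. Appending an arc to a walk gives~\eqref{eq:admissible}. So $f$ is an admissible signal. Moreover $f_{y_0}(s\xi)=sr$, since the empty walk gives this value and no term exceeds it. Hence $T_0\subset M_f+N_P$. This sum is $p$-cyclically monotone by Proposition~\ref{pro:extension}. It is maximal monotone, as is the sum of $N_P$ and any continuous monotone map on the closed convex set $P$~\cite[Example~12.48]{RW}.

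3. Suppose that $T$ is such an extension. We may assume that its graph is closed. Let $z$ be interior to $\co(\dom(\F))$. It is a limit of points $z^j\in\dom(T)$. If $v^j\in T(z^j)$, then $\inner{b-z^j}{v^j}\leq\inner{b-z^j}{b^*}$ for all $(b,b^*)\in\F$, so the $v^j$ are bounded. Hence $z\in\dom(T)$.

Let $\pi=(\alpha_1,\ldots,\alpha_l)$ visit the junctions $y_0,\ldots,y_l$. Put $\eta^0=s\xi$ and $\eta^i=L_{\alpha_i}\eta^{i-1}$, so that $\ell(\eta^l)=0$. Let $h_i$ have state $\eta^i$ at $y_i$, and let $z_i=(y_i,h_i,0)$. As $\|L_\alpha\|\leq1$, we have $|h_i|\leq Cs$, with $C$ independent of $\pi$ and $\xi$. For small $s_0$ all the $z_i$ are interior to $\co(Y\times O')$. So we can choose $z_i^*\in T(z_i)$ for $1\leq i\leq l$. Consider the following cycles in $T$, for $1\leq i\leq l$.
\begin{itemize}
\item The link $\gamma_{\alpha_i}$, with the pairs $(z_{i-1},z_{i-1}^*)$ and $(z_i,z_i^*)$ at its junctions and the pairs of $\F$ at its private nodes. We give it weight $\lambda^{-i}$.
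\item For each $\zeta\in O$, the anchor $\gamma_{y_i,J_i}$, with $(z_i,z_i^*)$ at its junction and the pairs of $\F$ over $(x_k,w_k(\zeta))$ at its private nodes. Here $J_i=\{\alpha_i,\alpha_{i+1}\}$ for $i<l$ and $J_l=\{\alpha_l\}$. We give it weight $c_{i,\zeta}\lambda^{-i-1}/\delta_{y_i}$, where $c_{i,\zeta}\geq0$ and $\sum_\zeta c_{i,\zeta}=1$.
\end{itemize}
Let $S$ be the weighted total of their cyclic sums. Then $S\geq0$.

We claim that the $c_{i,\zeta}$ can be chosen so that $S$ does not depend on $z_1^*,\ldots,z_l^*$. The coefficient of $z_i^*$ is minus the weighted sum of the steps at $z_i$. Its $x$-component vanishes by~\eqref{eq:balance}. Its $t$-component vanishes because $z_i$ and all its successors have $t=0$. Let $h_i^-$ and $h_i^+$ be the $h$-components of the successors of $z_i$ in the links of $\alpha_i$ and $\alpha_{i+1}$. Each is $0$ or one of the $h_j$. The $h$-component of the coefficient vanishes if
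\[
\sum_{\zeta\in O}c_{i,\zeta}\,\zeta=h_i+\delta_{y_i}\lambda(h_i-h_i^-)+\delta_{y_i}(h_i-h_i^+),
\]
where the last term is absent for $i=l$. The right-hand side has norm at most $Cs$, again with $C$ independent of $\pi$ and $\xi$. For small $s_0$ it lies in $\co(O)$, and the claim follows.

We may therefore compute $S$ after replacing $z_i^*$, for $1\leq i\leq l$, by
\[
\Big(A(y_i)-\sum_\alpha q_{y_i,\alpha}(h_i)\,u^\sharp_{y_i,\alpha},\ W_{y_i}h_i,\ 0\Big).
\]
Recall that $S_A=0$ on $\Gamma$. Every anchor now has sum zero, by Lemma~\ref{lem:versions}, \eqref{eq:anchorform} and $\ell(\eta^l)=0$. By~\eqref{eq:linkform}, every link with $i\geq2$ has sum zero, and the first link has sum $a_{\alpha_1}-q_{y_0,\alpha_1}(s\xi)=-\lambda(\eps s^2r^2-s^3)$. Hence $S=-s^2(\eps r^2-s)<0$, a contradiction.
\end{proof}

\section{Main Results}
\begin{theorem}\label{thm:main}
There is an integer $d$ with the following property. For every $p\geq2$ there are a finite rational operator $\F:\R^d\tos\R^d$ and a computable map sending each Turing machine to a rational point $(z,z^*)$, such that $T_0=\F\cup\{(z,z^*)\}$ is $p$-cyclically monotone and:
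\begin{enumerate}
\item if the machine does not halt on the empty input, then $T_0$ has a maximal monotone and $p$-cyclically monotone extension;
\item if it halts, then the domain of every $p$-cyclically monotone extension of $T_0$ has non-convex closure, so none of these extensions is maximal monotone.
\end{enumerate}
In particular, the set of rational points of $\mathcal{E}_p(\F)$ is undecidable.
\end{theorem}
\begin{proof}
The number $d=6q+10$ does not depend on $p$. From the machine, compute a pair $(\wu,\wv)$ which is solvable if, and only if, the machine halts. Compute $\xi$ and $r$ by Lemma~\ref{lem:post}, put $s=\frac12\min\{s_0,\eps r^2\}$, and output $\mathcal{Z}(\xi,r,s)$. Besides the input, this uses only finitely many fixed rational numbers. The theorem follows from Lemma~\ref{lem:post} and Proposition~\ref{pro:reduction}.
\end{proof}

In the other direction, a forced hole always has a finite witness. We use Minty's theorem~\cite{Min}: a monotone operator $T$ is maximal monotone if, and only if, $\Id+T$ is onto.

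\begin{proposition}\label{pro:witness}
A nonempty operator $T_0:\R^d\tos\R^d$ is $p$-completable if, and only if, for every finite $I\subset\Q^d$ there are points $x_v$, $v\in I$, such that $T_0\cup\{(x_v,v-x_v):v\in I\}$ is $p$-cyclically monotone.
\end{proposition}
\begin{proof}
Necessity follows from Minty's theorem. For the converse, fix $(b,b^*)\in T_0$. Monotonicity gives $|x_v-b|\leq|v-b-b^*|$ and $|x_v-x_{v'}|\leq|v-v'|$. By the first bound and a diagonal argument, we can choose the $x_v$ for all $v\in\Q^d$ at once. By the second, $v\mapsto x_v$ extends continuously to $\R^d$. The operator $T_0\cup\{(x_v,v-x_v):v\in\R^d\}$ is $p$-cyclically monotone, and it is maximal monotone by Minty's theorem.
\end{proof}

\begin{corollary}
Let $d$ be as in Theorem~\ref{thm:main} and $p\geq2$. Deciding whether a finite rational operator on $\R^d$ is $p$-completable is $\Pi^0_1$-complete, that is, many-one equivalent to the complement of the halting problem.
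\end{corollary}
\begin{proof}
For each $I$, the condition in Proposition~\ref{pro:witness} asks for a real solution of finitely many polynomial inequalities with rational coefficients. This is decidable by Tarski's theorem~\cite{Tar}. So the operators which are not $p$-completable can be enumerated. Hardness is Theorem~\ref{thm:main}.
\end{proof}

Undecidability excludes a description by polynomial inequalities with rational coefficients. The same construction excludes arbitrary real coefficients.

\begin{corollary}
For $p\geq2$, the set $\mathcal{E}_p(\F)$ is not semialgebraic. Consequently, for $k=\#\F+1$, the $p$-completable $k$-tuples in $\R^d\times\R^d$ cannot be described by a finite Boolean combination of polynomial inequalities, even with quantified auxiliary real variables.
\end{corollary}
\begin{proof}
Let $\Omega$ be the set of $a\in[0,1]$ such that $\mathcal{Z}((a_\varnothing,a,1),r,s)\in\mathcal{E}_p(\F)$ for some $r\in(0,1)$ and some $0<s<\min\{s_0,\eps r^2\}$. If $\mathcal{E}_p(\F)$ were semialgebraic, then $\Omega$ would be a finite union of points and intervals, by the Tarski--Seidenberg theorem. But~\eqref{eq:parity}, Lemma~\ref{lem:post} and Proposition~\ref{pro:reduction} show that $a_{\$^j}\in\Omega$ if, and only if, $j$ is odd. Since this sequence is strictly monotone, $\Omega$ has infinitely many components. The second assertion follows by fixing $k-1$ of the points to be those of $\F$.
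\end{proof}

\begin{remark}
We have not tried to make $d$ small, and the proof does not give numerical coordinates for $\F$. On the real line every monotone operator is cyclically monotone, so the problem is trivial there. We do not know whether $p$-completability is decidable in the plane.
\end{remark}

\end{document}
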